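# Outer approximation beats total enumeration on binary programs with low-rank coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outer-approximation algorithm of Duran and Grossmann is guaranteed to terminate, at worst after enumerating all $2^m$ assignments of $m$ binary variables. This paper lowers that bound exponentially for their class of convex programs, under Slater's condition, when the matrix coupling the binary and continuous variables has small rank $r$. At most $6(r+1)2^{m-0.2m/(r+1)}$ linearization points give an exact master program. If each assignment is drawn at random from those the master has not excluded, the expected number of iterations is at most $O(m)$ times that bound. The usual selection rule, run to a positive tolerance, obeys the same bound up to a polylogarithmic factor in a condition number. When the set of allowed assignments may be arbitrary, a saving of order $m/r$ in the exponent is best possible for $1\le r=o(m/\log m)$. Analogous bounds hold with $r$ replaced by the number $n$ of continuous variables, at the cost of a factor $\binom{p+1}{n+1}$ for $p\ge n$ constraints. The main tool is a bound on the number of vertices of a $d$-dimensional projection of a 0/1-polytope.

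*Key words:* Mixed-integer nonlinear programming, outer approximation, iteration complexity, 0/1-polytopes, Helly numbers.

## 1. Introduction

This paper concerns the mixed-integer nonlinear programs of Duran and Grossmann [9] in their principal case, where the discrete variables are binary:

$$
\begin{aligned}
z^*=\min\ & c^Ty+f(x)\\
\text{s.t. }\ & g(x)+By\le 0,\\
& x\in X\subset R^n,\quad y\in U\subseteq\{0,1\}^m .
\end{aligned}\tag{P}
$$

Here $X$ is a compact polyhedron, and $f$ and the $p$ components of $g$ are convex and continuously differentiable on $X$. The set $U$ is arbitrary; every subset of $\{0,1\}^m$ can be described by linear inequalities. As in [9], it is assumed throughout that $P$ is feasible and that Slater's condition holds: whenever $y\in U$ admits a feasible $x$, some $x\in X$ satisfies $g(x)+By<0$. The rank of $B$ is denoted by $r$. The number $n$ counts all continuous variables. The number $p$ counts all rows of $g(x)+By\le0$, but not the inequalities defining $X$ and $U$.

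Duran and Grossmann showed that $P$ can be replaced by a mixed-integer linear master program with one linearization point per feasible assignment. They also showed that their algorithm stops after at most $|U|$ iterations [9, Theorems 1 and 3]. Fletcher and Leyffer [11] supplied the feasibility subproblem now used for infeasible assignments, and gave an example in which every assignment is visited. Hijazi, Bonami and Ouorou [14] gave a binary problem that needs $2^m$ linearizations. The count $|U|$ is still the bound quoted for the method [18].

For general integer variables, Doignon's theorem [8] gives optimality certificates with $2^m$ points [2, 4], and centerpoint methods have iteration bounds logarithmic in the range of the variables [5]. For binary variables these results do not improve on enumeration.

The purpose of this paper is to show that enumeration is never necessary when $r$ is small. Put

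$$
\beta=\tfrac12\log_2\tfrac43=0.2075\ldots,\qquad H(m,d)=6d\,2^{\,m-\beta m/d},
$$

and let $h$ denote either of the numbers

$$
h=H(m,r+1)\qquad\text{or, if } n\le p,\qquad h=\binom{p+1}{n+1}H(m,n+1).\tag{1}
$$

The following results are proved.

1. An exact master program needs at most $h$ linearization points (Theorem 2).
2. With a different choice of the next assignment, the algorithm solves $P$ exactly in $O(mh)$ iterations. No bound on the size of the data is required (Theorem 3).
3. With the usual choice and a tolerance $\varepsilon>0$, it takes $O(h\log^{3/2}(2m\Lambda/\varepsilon))$ iterations. Here $\Lambda\ge\varepsilon$ bounds the slopes of the cuts, and infeasible assignments are assumed to violate the constraints by at least $\varepsilon$ (Theorem 4).
4. Some problems with $n=p\ge r$ need $2^{m-2m/(n+2)}/(8n)$ linearization points, however these are chosen (Theorem 5).

The main idea is as follows. Because $y$ enters linearly, every cut acts on the assignments through a linear function from a space of low dimension. In an irredundant family of such cuts, each cut has an assignment that it alone removes. These assignments project to points in convex position. It therefore suffices to show that only an exponentially small part of the cube can project to convex position.

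Section 2 derives the cuts and Section 3 proves the geometric bound. Sections 4 to 6 apply it to the master program and the algorithm. Section 7 gives worst-case problems, and Section 8 compares the results with earlier work.

## 2. Outer approximation

For $y\in U$ consider the subproblem and the feasibility problem

$$
z(y)=c^Ty+\min\{f(x): g(x)+By\le0,\ x\in X\},\tag{$S(y)$}
$$

$$
w(y)=\min_{x\in X}\ \max_{j}\ \big(g(x)+By\big)_j .\tag{$F(y)$}
$$

An assignment $y$ is called *feasible* if $w(y)\le0$. Let $x(y)$ be any optimal solution of $S(y)$ if $y$ is feasible, and of $F(y)$ otherwise. The linearizations at a point $\hat x\in X$ are

$$
f(\hat x)+\nabla f(\hat x)^T(x-\hat x)\le\mu,\qquad g(\hat x)+\nabla g(\hat x)^T(x-\hat x)+By\le0 .\tag{2}
$$

By convexity, every feasible point of $P$ satisfies them with $\mu=f(x)$. The next lemma is the standard aggregation of (2) into a Benders cut [9, 13], with the multipliers chosen to be sparse.

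**Lemma 1.** *Let $\hat y\in U$ and $\hat x=x(\hat y)$. There is a vector $\theta(\hat y)\in R^m$, a linear combination of at most $n+1$ vectors among $c$ and the rows of $B$, such that the following holds for all $x\in X$ and $y\in R^m$.*

*(a) If $\hat y$ is feasible and $(x,y,\mu)$ satisfies (2), then $c^Ty+\mu\ge z(\hat y)+\theta(\hat y)^T(y-\hat y)$.*

*(b) If $\hat y$ is infeasible and every component of $g(\hat x)+\nabla g(\hat x)^T(x-\hat x)+By$ is at most $\alpha$, then $\alpha\ge w(\hat y)+\theta(\hat y)^T(y-\hat y)$.*

**Proof.** (a) By Slater's condition, $-\nabla f(\hat x)$ lies in the cone generated by the gradients of the active constraints, including those of $X$. By Carathéodory's theorem, $n$ generators suffice. Hence there is $u\ge0$ with at most $n$ nonzero components such that

$$
u^T(g(\hat x)+B\hat y)=0,\qquad (\nabla f(\hat x)+\nabla g(\hat x)u)^T(x-\hat x)\ge0\quad\text{for all }x\in X .
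$$

Adding the inequalities (2) with weights $1$ and $u$ gives $\mu\ge f(\hat x)+u^TB(y-\hat y)$. Take $\theta(\hat y)=c+B^Tu$.

(b) Write $F(\hat y)$ as the minimization of a scalar bound on the components of $g(x)+B\hat y$. This program has $n+1$ variables and satisfies Slater's condition. The same argument gives $u\ge0$ with at most $n+1$ nonzero components such that

$$
\textstyle\sum_j u_j=1,\qquad u^T(g(\hat x)+B\hat y)=w(\hat y),\qquad (\nabla g(\hat x)u)^T(x-\hat x)\ge0\quad\text{for all }x\in X.
$$

Add the inequalities with weights $u$ and take $\theta(\hat y)=B^Tu$. □

Applying the lemma at $x=x(y)$ and using convexity gives, for $y,\hat y\in U$,

$$
z(y)\ge z(\hat y)+\theta(\hat y)^T(y-\hat y)\quad\text{if }y\text{ and }\hat y\text{ are feasible},\tag{3}
$$

$$
w(y)\ge w(\hat y)+\theta(\hat y)^T(y-\hat y)\quad\text{if }\hat y\text{ is infeasible}.\tag{4}
$$

All the vectors $\theta(\hat y)$ lie in the span of $c$ and the rows of $B$, which has dimension at most $r+1$. If $n\le p$, each also lies in one of the $\binom{p+1}{n+1}$ subspaces spanned by $n+1$ of these vectors.

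Fix one of these two descriptions. It consists of $K$ subspaces of dimension at most $d$, all known in advance, and the corresponding number in (1) is $h=K\,H(m,d)$. A set $\{y:\theta^Ty\ge\tau\}$ is called an *admissible half-space* if $\theta$ lies in one of the $K$ subspaces, with $\theta=0$ allowed. In particular,

$$
E(\hat y)=\{y:\theta(\hat y)^T(y-\hat y)\ge0\}
$$

is admissible and contains $\hat y$.

## 3. Bounding the number of exposed assignments

The geometric bound comes from estimating one sum of determinants in two ways. The lower estimate is the following inequality, which is proved in Appendix I.

**Lemma 2.** *Let $Z(y)$, $y\in\{0,1\}^m$, be real matrices of a common size with $d$ columns, and let $\bar Z$ be their average. For $J\subseteq\{1,\dots,m\}$ and $a\in\{0,1\}^J$, let $G(J,a)$ be the average of $Z(y)^TZ(y)$ over all $y$ with $y_J=a$. Then*

$$
\det(\bar Z^T\bar Z)\le 2^{-m}\sum_J2^{-|J|}\sum_{a\in\{0,1\}^J}\det G(J,a).
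$$

The upper estimate is a packing argument for normal vectors. Part (a) of the next theorem is the case of convex position. Part (b) allows the slight failure of convex position that occurs among the iterates of the usual algorithm.

**Theorem 1.** *Let $L\subseteq R^m$ be a subspace of dimension at most $d$, where $d\ge1$. Let $Y\subseteq\{0,1\}^m$, and let $\theta_y\in L$ for each $y\in Y$. Write $\Delta(y,y')=\theta_y^T(y-y')$.*

*(a) If $\Delta(y,y')>0$ for all distinct $y,y'\in Y$, then $|Y|\le H(m,d)$.*

*(b) Let $0<\gamma\le\Lambda$ and $\|\theta_y\|_1\le\Lambda$ for all $y\in Y$. Suppose that for all distinct $y,y'\in Y$, one of $\Delta(y,y')$ and $\Delta(y',y)$ is at least $\gamma$ and the other is at least $-\gamma/4$. Then*
$$|Y|\le H(m,d)\sqrt{\log_2(42m\Lambda/\gamma)}.$$

**Proof.** Assume $|Y|\ge2$, so that $L\ne\{0\}$. Since $H(m,d)$ increases with $d$, assume also $\dim L=d\le m$. Matrices and volumes below refer to an orthonormal basis of $L$, and $|\cdot|$ applied to a vector is the Euclidean norm. In case (a), choose $\kappa>0$ with $\kappa m<\Delta(y,y')$ for all distinct $y,y'\in Y$. In case (b), put $\kappa=\gamma/(20m)$.

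*Step 1: normalization.* Let $C_y=\theta_y\theta_y^T+\kappa^2I$. For positive definite $Q$ define

$$
\Phi(Q)=\frac1{|Y|}\sum_{y\in Y}\log\operatorname{tr}(QC_y)-\frac1d\log\det Q .
$$

This function is invariant under positive scaling of $Q$. On the set $\operatorname{tr}Q=1$ one has $\operatorname{tr}(QC_y)\ge\kappa^2$, so $\Phi\to\infty$ as $Q$ approaches a singular matrix. Hence $\Phi$ has a global minimizer $Q$ with $\operatorname{tr}Q=1$. Put

$$
A=Q^{1/2},\qquad \nu_y^2=\operatorname{tr}(QC_y)=|A\theta_y|^2+\kappa^2,\qquad M(y)=AC_yA/\nu_y^2 ,
$$

with $\nu_y>0$. Then $\operatorname{tr}M(y)=1$, and therefore $0\preceq M(y)\preceq I$. The condition $\nabla\Phi(Q)=0$ reads $|Y|^{-1}\sum_y C_y/\nu_y^2=Q^{-1}/d$, that is,

$$
\frac1{|Y|}\sum_{y\in Y}M(y)=\frac1d\,I.\tag{5}
$$

Let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $Q$. Let $\xi=\kappa\sum_j\pm e_j$, with independent uniform signs. Then $\mathbb E\,\xi=0$ and $\mathbb E\,\xi\xi^T=\kappa^2I$. Every realization satisfies $|A\xi|=\kappa$ and $|\xi^T(y-y')|\le\kappa\sqrt{dm}\le\kappa m$. The vectors

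$$
\psi(y,\xi)=A(\theta_y+\xi)/\nu_y
$$

therefore satisfy $|\psi(y,\xi)|\le\sqrt2$ and $\mathbb E_\xi\,\psi\psi^T=M(y)$. For $y\notin Y$, set $\psi(y,\xi)=0$ and $M(y)=0$.

*Step 2: labels.* In case (a), give all points of $Y$ the same label and put $q=1$. In case (b), give $y$ the label $\lfloor\log_2(\nu_y/\kappa)\rfloor$. Since $A\preceq I$,
$$1\le\nu_y/\kappa\le1+\Lambda/\kappa\le21m\Lambda/\gamma,$$
so the number $q$ of labels is at most $\log_2(42m\Lambda/\gamma)$.

Let $y\ne y'$ in $Y$ have the same label. Then, for every realization of $\xi$ and all $s,s'\in[2,3]$,

$$
\frac{s}{\nu_y}(\theta_y+\xi)^T(y-y')+\frac{s'}{\nu_{y'}}(\theta_{y'}+\xi)^T(y'-y)>0.\tag{6}
$$

In case (a), both terms are positive. In case (b), one inner product is at least $19\gamma/20$ and the other is at least $-6\gamma/20$. The two positive weights differ by a factor less than $3$, so (6) follows from $19>3\cdot6$.

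*Step 3: packing.* Fix $J\subseteq\{1,\dots,m\}$. Fix also assignments $b_1,\dots,b_d$ of the coordinates outside $J$, and realizations $\xi_1,\dots,\xi_d$ of $\xi$. For $a\in\{0,1\}^J$, let $\Psi(a)$ be the $d\times d$ matrix with columns $\psi((a,b_i),\xi_i)$.

If $\det\Psi(a)\ne0$, all $d$ points $(a,b_i)$ belong to $Y$. Sort these vectors $a$ into at most $q^d$ groups according to the list of labels of $(a,b_1),\dots,(a,b_d)$.

Within a group, the parallelepipeds $\Psi(a)[2,3]^d$ are pairwise disjoint. To see this, suppose that $\Psi(a)s=\Psi(a')s'$ with $a\ne a'$ and $s,s'\in[2,3]^d$. Put $y_i=(a,b_i)$ and $y_i'=(a',b_i)$. The difference $\delta=y_i-y_i'$ does not depend on $i$. Multiplying the equation by $A^{-1}$ and taking the inner product with $\delta$ gives

$$
\sum_{i=1}^d\Big[\frac{s_i}{\nu_{y_i}}(\theta_{y_i}+\xi_i)^T(y_i-y_i')+\frac{s_i'}{\nu_{y_i'}}(\theta_{y_i'}+\xi_i)^T(y_i'-y_i)\Big]=0 .
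$$

This contradicts (6).

Each parallelepiped has volume $|\det\Psi(a)|$ and lies in the cube $[-3\sqrt2d,\,3\sqrt2d]^d$. Moreover, $|\det\Psi(a)|\le2^{d/2}$ by Hadamard's inequality. Hence

$$
\sum_a\det\Psi(a)^2\le 2^{d/2}q^d(6\sqrt2d)^d=(12dq)^d .
$$

Now choose all the $b_i$ and $\xi_i$ independently and uniformly. For fixed $a$, the columns of $\Psi(a)$ are independent and identically distributed. Their second-moment matrix is the average $G(J,a)$ of $M(y)$ over all $y\in\{0,1\}^m$ with $y_J=a$. The Cauchy–Binet formula gives $\mathbb E\det\Psi(a)^2=d!\det G(J,a)$. Since $d!\ge(d/e)^d$,

$$
\sum_a\det G(J,a)\le(12eq)^d\qquad\text{for every }J.\tag{7}
$$

*Step 4: comparison.* Put $\rho=|Y|/2^m$ and $Z(y)=M(y)^{1/2}$. Since $0\preceq M(y)\preceq I$, one has $Z(y)\succeq M(y)$. Thus (5) gives $\bar Z\succeq(\rho/d)I$. By Lemma 2 and (7),

$$
(\rho/d)^{2d}\le\det(\bar Z^T\bar Z)\le(12eq)^d\,2^{-m}\sum_J2^{-|J|}=(12eq)^d(3/4)^m .
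$$

Since $12e<36$, it follows that $\rho\le6d\sqrt q\,2^{-\beta m/d}$. □

In particular, a linear image in $R^d$ of a 0/1-polytope in $R^m$ has at most $H(m,d)$ vertices. To see this, choose a binary preimage of each vertex and pull back a linear function that exposes the vertex.

## 4. Master program

For a finite set $T\subset X$, let

$$
\min\{c^Ty+\mu:\ (2)\text{ holds for every }\hat x\in T,\ x\in X,\ y\in U,\ \mu\in R\}\tag{$M(T)$}
$$

be the master program. It is a relaxation of $P$, and it is called *exact* if its optimal value is $z^*$. The following covering property takes the place of Doignon's theorem.

**Lemma 3.** *If finitely many admissible half-spaces cover a set $W\subseteq\{0,1\}^m$, then at most $h$ of them cover $W$.*

**Proof.** Take a minimal subcover $\{y:\theta_i^Ty\ge\tau_i\}$, $i=1,\dots,N$. By minimality, the $i$-th member contains a point $y_i\in W$ that belongs to no other member. Hence $\theta_i^Ty_i\ge\tau_i>\theta_i^Ty_k$ for $k\ne i$.

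Assign each index $i$ to one of the $K$ subspaces containing $\theta_i$. By Theorem 1(a), each subspace receives at most $H(m,d)$ indices. □

**Theorem 2.** *There is a set $U'\subseteq U$ with $|U'|\le h$ such that $M(\{x(\hat y):\hat y\in U'\})$ is exact.*

**Proof.** The half-spaces $E(\hat y)$, $\hat y\in U$, cover $U$. By Lemma 3, those indexed by some $U'$ with $|U'|\le h$ also cover $U$.

Let $(x,y,\mu)$ be feasible in the corresponding master program, and choose $\hat y\in U'$ with $y\in E(\hat y)$. If $\hat y$ were infeasible, Lemma 1(b) with $\alpha=0$ would give $0\ge w(\hat y)>0$. So $\hat y$ is feasible, and Lemma 1(a) gives $c^Ty+\mu\ge z(\hat y)\ge z^*$. Since the master program is a relaxation, its optimal value is $z^*$. □

## 5. Algorithm

Theorem 2 does not say how to find the linearization points. The algorithm below finds a sufficient set of them. It is that of [9], with the feasibility problem of [11], a tolerance $\varepsilon\ge0$, and a free choice of the next assignment.

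**Step 1.** Set $T^0=\emptyset$, $W^0=U$, $z^u=+\infty$ and $k=1$.

**Step 2.** Select $y^k\in W^{k-1}$ and compute $x(y^k)$.

(a) If $y^k$ is feasible and $z(y^k)<z^u$, store $(x(y^k),y^k)$ and set $z^u=z(y^k)$.

(b) In every case, set $T^k=T^{k-1}\cup\{x(y^k)\}$.

**Step 3.** Let $W^k$ be the set of $y$ for which $M(T^k)$ has a feasible point $(x,y,\mu)$ with $c^Ty+\mu<z^u-\varepsilon$.

(a) If $W^k$ is empty, stop and return the stored point.

(b) Otherwise increase $k$ by one and return to Step 2.

For $W\subseteq U$ and $y\in W$, the *depth* of $y$ in $W$ is the least number of points of $W$ in an admissible half-space containing $y$. Three selection rules are considered in Step 2.

- **Rule D.** Take a point of greatest depth in $W^{k-1}$.
- **Rule R.** Take a uniformly random point of $W^{k-1}$.
- **Rule M.** Take $y^1$ arbitrarily. For $k\ge2$, take $y^k$ from an optimal solution of $M(T^{k-1})$.

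Rule M is the usual one. Rule D is the centerpoint rule of [5], restricted to admissible half-spaces.

## 6. Convergence and optimality

The sets $W^k$ decrease, because constraints are only added and $z^u$ never increases. By Lemma 1, no point of $E(y^k)$ belongs to $W^k$. Therefore

$$
W^k\subseteq W^{k-1}\setminus E(y^k),\tag{8}
$$

and no assignment is selected twice. As long as $z^*<z^u-\varepsilon$, every optimal assignment belongs to $W^k$. Hence, under any rule, the algorithm returns a feasible point of value at most $z^*+\varepsilon$. For $\varepsilon=0$ this point is optimal.

**Theorem 3.** *For every $\varepsilon\ge0$, the algorithm with Rule D stops after at most $1+h\ln|U|$ iterations. With Rule R, the expected number of iterations is at most $1+2h(1+\ln|U|)$.*

**Proof.** Let $W\subseteq U$ be nonempty. Order its points by their depths $\delta_1\le\dots\le\delta_{|W|}$. The first $j$ points are covered by admissible half-spaces, each containing at most $\delta_j$ points of $W$. By Lemma 3, at most $h$ of these half-spaces suffice, so $j\le h\delta_j$. The greatest depth is thus at least $|W|/h$, and the average depth is at least $|W|/(2h)$.

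By (8), iteration $k$ removes from $W^{k-1}$ at least as many points as the depth of $y^k$. Under Rule D this gives $|W^k|\le|U|e^{-k/h}$. Iteration $k+1$ can therefore take place only if $k\le h\ln|U|$.

Under Rule R, put $W^k=\emptyset$ after termination. Then $\mathbb E|W^k|\le|U|(1-1/(2h))^k$, and the expected number of iterations is

$$
\sum_{k\ge0}\Pr(W^k\ne\emptyset)\le\sum_{k\ge0}\min\Big\{1,\ |U|\Big(1-\frac1{2h}\Big)^k\Big\}\le\lceil2h\ln|U|\rceil+2h .\qquad\square
$$

Rule M may select shallow points, so it needs a different argument. Iterates with comparable optimality gaps, or comparable violations, turn out to satisfy the hypothesis of Theorem 1(b).

**Theorem 4.** *Let $0<\varepsilon\le\Lambda$. Assume that $\|\theta(y)\|_1\le\Lambda$ for all $y\in U$, and that $w(y)\ge\varepsilon$ for all infeasible $y\in U$. Then the algorithm with Rule M stops after at most*

$$
12\,h\,\big(\log_2(84m\Lambda/\varepsilon)\big)^{3/2}
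$$

*iterations.*

**Proof.** Write $\theta_i=\theta(y^i)$ and $\lambda=\log_2(84m\Lambda/\varepsilon)$. Define

$$
\sigma_i=\begin{cases}z(y^i)-z^*+\varepsilon&\text{if }y^i\text{ is feasible},\\ w(y^i)&\text{otherwise}.\end{cases}
$$

Applying (3) and (4) with $y$ an optimal assignment shows that $\varepsilon\le\sigma_i\le2\Lambda$.

Let $i<k$, and suppose that $y^i$ and $y^k$ are both feasible or both infeasible. Then

$$
\theta_i^T(y^i-y^k)\ge\sigma_i/2,\qquad \theta_k^T(y^k-y^i)\ge\sigma_k-\sigma_i .\tag{9}
$$

The second inequality is (3) or (4) with $\hat y=y^k$. In the infeasible case, the first follows from Lemma 1(b) with $\alpha=0$.

In the feasible case, let $\zeta$ be the optimal value of $M(T^{k-1})$. Then $\zeta\le z^*$. Since the algorithm did not stop at iteration $k-1$, also $\zeta<z(y^i)-\varepsilon$. Lemma 1(a), applied to the master solution that supplied $y^k$, gives

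$$
\theta_i^T(y^i-y^k)\ge z(y^i)-\zeta\ge\max\{z(y^i)-z^*,\ \varepsilon\}\ge\sigma_i/2 .
$$

This proves (9).

Now classify the iterations by three attributes:

- whether $y^i$ is feasible;
- a subspace, among the $K$ fixed ones, that contains $\theta_i$;
- the interval $[s,9s/8)$ containing $\sigma_i$, where $s=\varepsilon(9/8)^j$ and $j\ge0$ is an integer.

At most $1+\log_{9/8}(2\Lambda/\varepsilon)\le6\lambda$ intervals occur, so there are at most $12K\lambda$ classes.

Within a class put $\gamma=s/2$, so that $\varepsilon/2\le\gamma\le\Lambda$. The two right-hand sides in (9) are at least $\gamma$ and $-\gamma/4$, respectively. By Theorem 1(b), the class has at most $H(m,d)\sqrt\lambda$ members. Summing over the classes gives $12h\lambda^{3/2}$. □

Since $U$ is finite, the hypotheses of Theorem 4 hold for all sufficiently large $\Lambda$ and sufficiently small $\varepsilon$. When $\varepsilon$ is also less than the gap between $z^*$ and the next larger value of $z(y)$, the returned point is optimal.

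## 7. Worst-case problems

The first family shows that the saving in the exponent has the right order. It places the allowed assignments on a paraboloid. This is the familiar source of lattice polytopes with many vertices; compare [1], and [15] for planar projections of 0/1-polytopes.

**Theorem 5.** *For all $m,n\ge1$ there is a problem $P$ with $p=n$, and hence $r\le n$, that has the following property. If $T\subset X$ and*

$$
|T|<\frac1{8n}\,2^{\,m-2m/(n+2)},\tag{10}
$$

*then the optimal value of $M(T)$ is at most $z^*-1/4$. For $\varepsilon<1/4$, every selection rule therefore needs at least as many iterations as the right-hand side of (10).*

**Proof.** Put $k=\lceil m/(n+2)\rceil$, $s=2k+\lceil\log_2n\rceil$ and $m'=m-s$. Then $2^{m'}$ exceeds the right-hand side of (10). If $m'\le0$, then (10) forces $T=\emptyset$, so $M(T)$ is unbounded and any problem will do. Assume $m'\ge1$.

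Since $m'\le m-2k\le nk$, the first $m'$ components of $y$ can be split into $n$ groups of at most $k$ components each. Read the groups as binary numbers $v_1(y),\dots,v_n(y)$, with an empty group giving zero. Read the last $s$ components as a binary number $t(y)$. All these functions are linear in $y$.

Since $|v(y)|^2<n4^k\le2^s$, the set

$$
U=\{y\in\{0,1\}^m:\ t(y)=|v(y)|^2\}
$$

has $2^{m'}$ elements, and $v$ is injective on it. Consider the problem

$$
\min\{|x|^2-t(y):\ v(y)-x\le0,\ x\in[0,2^k]^n,\ y\in U\}.
$$

The point $x=(2^k,\dots,2^k)$ satisfies Slater's condition, and $z(y)=0$ for every $y\in U$.

Let $T$ be nonempty and satisfy (10). Each point of $T$ is at distance less than $1/2$ from at most one of the integer vectors $v(y)$. Since $|T|<|U|$, some $y\in U$ has $|v(y)-\hat x|\ge1/2$ for all $\hat x\in T$. For this $y$ choose

$$
x=v(y),\qquad \mu=\max_{\hat x\in T}\big(2\hat x^Tx-|\hat x|^2\big)=|v(y)|^2-\min_{\hat x\in T}|v(y)-\hat x|^2 .
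$$

This point is feasible in $M(T)$ and has objective value at most $-1/4$.

Finally, $z^u=0$ after the first iteration and each iteration adds one point to $T$. For $\varepsilon<1/4$, the algorithm therefore cannot stop while (10) holds. □

Theorems 2, 3 and 5 determine the worst case in two regimes. The quantity in question is either the size of a smallest exact master program or the iteration count of the best selection rule with $\varepsilon=0$.

- Among problems with coupling rank at most $r$, where $1\le r=o(m/\log m)$, it is $2^{\,m-\Theta(m/r)}$.
- Among problems with $n$ continuous variables and at most $p$ constraints, where $n\le p\le m^{O(1)}$ and $n=o(\sqrt{m/\log m})$, it is $2^{\,m-\Theta(m/n)}$.

The second family, in the spirit of the example in [11], shows that Theorem 4 cannot hold without some dependence on the data.

**Example.** Let $v(y)=\sum_j2^{j-1}y_j$ and consider

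$$
\min\{4^x-2v(y):\ v(y)-x\le0,\ x\in[0,2^m],\ y\in\{0,1\}^m\}.
$$

Here $n=p=r=1$, $x(y)=v(y)$ and $z^*=z(0)=1$. Run Rule M from $y^1=0$ with $\varepsilon=1/2$.

Suppose that the visited values of $v$ are $0$ and $j,j+1,\dots,2^m-1$, where initially $j=2^m$. All tangents of $4^x$ are increasing, so the master may take $x=v(y)$. A tangent at an integer $i>v$ has the value $4^i(1-(i-v)\ln4)<0$ at $v$. Hence, for $1\le v<j$, only the tangent at $0$ matters, and the master objective is

$$1-(2-\ln4)v<1/2.$$

At visited values the objective is at least $1$. The next value selected is thus $j-1$, and Rule M visits all $2^m$ assignments. By Theorem 3, Rules D and R solve the same problem in $O(2^{0.9m})$ iterations, the latter in expectation.

## 8. Theoretical comparison with earlier work

The passage from a Helly-type property to small certificates and deep points, used in Theorems 2 and 3, is known [2, 4, 5]. What is new is the number $h$ in Lemma 3, which replaces the Helly number $2^m$ of the binary cube, and the analysis of Rule M through Theorem 1(b). Regularized outer approximation [16] also selects assignments that need not be optimal in the master, but for a different purpose.

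The closest geometric work concerns $d=2$. Kortenkamp, Richter-Gebert, Sarangarajan and Ziegler [15] gave upper and lower bounds on the number of vertices of planar projections of 0/1-polytopes. Eisenbrand, Pach, Rothvoß and Sopher [10] showed that a convexly independent subset of the sum of two planar $N$-point sets has $O(N^{4/3})$ points. Splitting the coordinates into two halves then gives $O(2^{2m/3})$, which is better than Theorem 1(a) for $d=2$. I know of no earlier bound with a saving of order $m/d$ for general $d$.

Step 1 in the proof of Theorem 1 is a regularized form of the radial isotropic position of Barthe [3] and Forster [12]. Lemma 2 is a determinantal relative of Borell's reverse hypercontractive inequality [6], and it uses the customary induction on coordinates; see also [17]. A different matrix version of Borell's inequality appears in [7].

The results have three limitations.

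- The bounds count iterations, and do not measure the work of selecting assignments. That work may be substantial under Rules D and R.
- The bounds improve on enumeration only when they are less than $|U|$. They give nothing when both $r$ and $n$ are comparable with $m$.
- The set $U$ in Theorem 5 may require many inequalities. No lower bound of that strength is claimed for compactly described $U$.

## 9. Conclusions

For binary programs in the class of Duran and Grossmann, low coupling rank reduces both the size of an exact master program and the number of subproblems by an exponential factor. The iteration bound holds regardless of the size of the data for two modified selection rules. It holds up to a polylogarithmic factor in a condition number for the usual rule. For arbitrary sets of assignments and $1\le r=o(m/\log m)$, the saving in the exponent is of order exactly $m/r$.

Two questions remain open. The first is the constant in this saving, which for large $r$ in that range lies between $\beta$ and $2$. The second is whether the binomial coefficient in (1) can be replaced by a fixed polynomial in $p$.

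## Appendix I: The determinant inequality

**Proof of Lemma 2.** Consider first two matrices $Z_0,Z_1$ of the same size with $d$ columns. Put $G_t=Z_t^TZ_t$, $G=(G_0+G_1)/2$ and $\bar Z=(Z_0+Z_1)/2$. The claim for $m=1$ is

$$
\det(\bar Z^T\bar Z)\le\tfrac12\det G+\tfrac14\det G_0+\tfrac14\det G_1 .\tag{A1}
$$

If $G$ is singular, then $Z_0$ and $Z_1$ have a common nonzero null vector, and the left-hand side vanishes.

Otherwise, multiply $Z_0$ and $Z_1$ on the right by a common invertible matrix. This scales all four determinants by the same positive factor. The matrix can be chosen so that $G=I$ and $G_0=\operatorname{diag}(a_i)$. Then $G_1=\operatorname{diag}(b_i)$, where $a_i,b_i\ge0$ and $a_i+b_i=2$.

The $i$-th columns of $Z_0$ and $Z_1$ have lengths $\sqrt{a_i}$ and $\sqrt{b_i}$. Put $\eta_i=\sqrt{a_ib_i}\in[0,1]$. Hadamard's inequality and the triangle inequality give

$$
\det(\bar Z^T\bar Z)\le\prod_i\Big(\frac{\sqrt{a_i}+\sqrt{b_i}}2\Big)^2=\prod_i\frac{1+\eta_i}2 .
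$$

For $\eta,\eta'\in[0,1]$, the inequality $(1-\eta)(1-\eta')\ge0$ is equivalent to
$$\frac{1+\eta}{2}\cdot\frac{1+\eta'}2\le\frac{1+\eta\eta'}2.$$
Applying it repeatedly, and then the inequality of the arithmetic and geometric means, yields

$$
\prod_i\frac{1+\eta_i}2\le\frac12+\frac12\prod_i\eta_i\le\frac12+\frac14\prod_ia_i+\frac14\prod_ib_i .
$$

This proves (A1).

The general case follows by induction on $m$, for matrices with any number of rows. For $y'\in\{0,1\}^{m-1}$ define

$$
Z_0(y')=Z(y',0),\qquad Z_1(y')=Z(y',1),\qquad Z_*(y')=\frac1{\sqrt2}\begin{pmatrix}Z(y',0)\\ Z(y',1)\end{pmatrix},
$$

and denote their averages over $y'$ by $\bar Z_0$, $\bar Z_1$ and $\bar Z_*$. Since $\bar Z_*^T\bar Z_*=\frac12(\bar Z_0^T\bar Z_0+\bar Z_1^T\bar Z_1)$, inequality (A1) gives

$$
\det(\bar Z^T\bar Z)\le\tfrac12\det(\bar Z_*^T\bar Z_*)+\tfrac14\det(\bar Z_0^T\bar Z_0)+\tfrac14\det(\bar Z_1^T\bar Z_1).
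$$

Apply the induction hypothesis to each of the three families. The matrix $Z_*(y')^TZ_*(y')$ is the average of $Z(y',t)^TZ(y',t)$ over $t\in\{0,1\}$, so the first family produces the terms with $m\notin J$. The other two produce the terms with $m\in J$ and $a_m=0$ or $a_m=1$. In each case the resulting coefficient is $2^{-m}2^{-|J|}$, as required. □
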